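\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\pf}{\noindent{\bf Proof }}
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\RS}{{\cal RS}}
\newcommand{\Mcal}{{\cal M}}
\newcommand{\Ecal}{{\cal E}}
\newcommand{\Bcal}{{\cal B}}
\newcommand{\Pcal}{{\cal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{{\bf m}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\Wbar}{\overline{W}}

\begin{document}

\title{The worst-case distance distribution of Reed-Solomon codes over prime fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Reed-Solomon code of dimension $k$ over a prime field $\fq$, on any set of $n\ge q/\ln q$ points. We prove that, at every distance, the largest number of codewords around a received word equals the average number (or $1$, if the average is smaller) up to a factor $\exp(O(n\ln\ln n/\ln n))$. At constant rate, the largest list therefore drops from exponential to subexponential size at $k+(1+o(1))\ell^*$ agreements, where $\ell^*=\log_q\binom nk$ is the value given by the Elias volume bound. This statement is false in every fixed characteristic. As an application over prime fields, we obtain an asymptotic formula for the distance distribution of words of degree $k+\ell$, up to $k+\min\{\ell,\ell^*\}-o(n/\ln n)$ agreements. It holds for all such words if $\ell\le\ell^*/2$, and for almost all of them for any $\ell$.
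\end{abstract}

\section{Introduction}

Many basic questions about Reed-Solomon codes ask how many roots the polynomials in a given family can have. Let $\fq$ be a finite field of characteristic $p$, let $D=\{x_1,\ldots,x_n\}\subseteq\fq$, and let $1\le k\le n$. A {\em word} is a function $u:D\to\fq$. We identify it with its interpolating polynomial of degree less than $n$. The Reed-Solomon code $\RS_{n,k}$ consists of the words of degree less than $k$, and it is called {\em standard} when $D=\fq$. The {\em error distance} $d(u,\RS_{n,k})$ is the Hamming distance from $u$ to a nearest codeword.

Let $N(u,r)$ be the number of codewords that agree with $u$ at exactly $r$ points of $D$, and let $L(u,r)=\sum_{i\ge r}N(u,i)$. The sequence $N(u,r)$ is the {\em distance distribution} of $u$, and $L(u,r)$ is the list size at radius $n-r$. The average of $N(u,r)$ over all $q^n$ words is
\[
\Nbar(r)=\binom nr q^{k-r}\left(1-\frac1q\right)^{n-r}.
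\]
Li and Wan \cite{LiWan20} posed the problem of finding $N(u,r)$ for an individual word. This paper determines, on the exponential scale, how large it can be for long codes over prime fields.

\subsection{Ordinary words and list sizes}

A word $f$ of degree $k+\ell$, where $\ell\ge0$, satisfies
\[
n-k-\ell\le d(f,\RS_{n,k})\le n-k.
\]
It is a {\em deep hole} if the upper bound is attained, and it is {\em ordinary} if the lower bound is attained. The deep holes of standard codes were classified recently by Fang \cite{Fang26}; see also \cite{ChenHuang26,Fan26}. For standard codes, Li and Wan \cite{LiWan20} gave a formula for $N(f,r)$ with an error term. Gao and Li \cite{GaoLi22} sharpened the error term. Improving on Zhu and Wan \cite{ZhuWan12}, they deduced that for a wide range of rates all words of degree $k+\ell$ are ordinary when $\ell$ is at most a small multiple of $\sqrt q$. Gao \cite{Gao22} treated general Hayes classes. These results use the Weil bound for character sums over linear polynomials, which is trivial once $\ell\ge\sqrt q+1$.

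Counting suggests a much larger scale for $\ell$ and for $r-k$. Let $H(c)=-c\ln c-(1-c)\ln(1-c)$, and put
\[
\ell^*=\log_q\binom nk,\qquad \Lambda=\frac{n\ln\ln q}{\ln n}.
\]
At constant rate $R=k/n$ we have $\ell^*\sim H(R)n/\ln q$, and $\Nbar(r)$ passes through $1$ at $r=k+(1+o(1))\ell^*$. So some word has an exponentially large list when $r-k\le(1-\delta)\ell^*$. This is the volume bound that goes back to Elias \cite{Elias57}; see \cite{JH01,CW07} for Reed-Solomon codes. The elementary upper bound $\binom nk/\binom rk$ is still $e^{(H(R)+o(1))n}$ throughout the range $r-k=O(\ell^*)$.

For $r-k$ proportional to $n$, a breakthrough was made by Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26}. They added derivatives of the unknown codeword to the Guruswami-Sudan interpolation \cite{GS99}. Their work, with that of Jeronimo \cite{Jer26} and of Harsha, Kumar and Saptharishi \cite{HKS26}, shows that over prime fields $L(u,k+\delta n)$ is polynomial in $n$ for each fixed $\delta>0$. Bounds of the form $n^{\exp(O(1/\delta))}$ are known (see \cite{Hyper26}), and further refinements are surveyed in \cite{YuanZhu26}. To our knowledge these results do not identify the optimal constant in the term $O(1/\delta)$. At $\delta\asymp1/\ln n$ that constant decides the exponential order of the list size.

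We show that over prime fields the volume bound is the truth, at every radius. Here and below, implied constants are absolute unless stated otherwise.

\begin{thm}\label{thm:main}
Let $q$ be a sufficiently large prime, and let $D\subseteq\fq$ be any set of $n\ge q/\ln q$ points.
\begin{itemize}
\item[(a)] For all $1\le k\le n$ and $0\le r\le n$,
\[
\max\{1,\Nbar(r)\}\le\max_u N(u,r)\le\max\{1,\Nbar(r)\}\,e^{O(\Lambda)}.
\]
\item[(b)] Fix $R\in(0,1)$ and $\theta>0$. Let $q\to\infty$ with $k=(R+o(1))n$ and $r=k+(\theta+o(1))\ell^*$. Then
\begin{align*}
\ln\max_uL(u,r)&=(1-\theta+o(1))H(R)\,n&&\text{if }\theta\le1,\\
\ln\max_uL(u,r)&\le n^{1/\theta+o(1)}&&\text{if }\theta>1.
\end{align*}
\end{itemize}
\end{thm}

Note that $\Lambda=o(n)$ here. The upper bound is accurate enough to replace the Weil bound for linear factors, and so it also produces lower bounds.

\begin{thm}\label{thm:asym}
There is an absolute constant $C$ such that the following holds with $\omega=C\Lambda/\ln q$. Let $q$ and $D$ be as in Theorem~\ref{thm:main}, and let $k,\ell\ge1$ with $k+\ell<n$.
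\begin{itemize}
\item[(a)] Every monic polynomial $f$ of degree $k+\ell$ satisfies
\begin{align}\label{eq:asym}
N(f,r)=\left(1+O(e^{-\Lambda})\right)\Nbar(r)
\end{align}
for $0\le r\le k+\min\{\ell,\ell^*-\ell\}-\omega$. In particular, if $\ell\le\ell^*/2$, then $d(f,\RS_{n,k})=n-k-\ell+O(\omega)$.
\item[(b)] All but a fraction $e^{-\Lambda}$ of the monic polynomials $f$ of degree $k+\ell$ satisfy \eqref{eq:asym} for $0\le r\le k+\min\{\ell,\ell^*\}-\omega$, and also
\[
d(f,\RS_{n,k})=n-k-\min\{\ell,\ell^*\}+O(\omega).
\]
\end{itemize}
\end{thm}

At constant rate, $\omega/\ell^*$ has order $\ln\ln n/\ln n$. For standard codes over prime fields, Theorem~\ref{thm:asym} thus moves $\ell$ and $r-k$ from order $\sqrt q$ to order $q/\ln q$. The range of $r-k$ in (b) is optimal up to $O(\omega)$. The theorem does not cover the last $\omega$ values of $r$, so it does not show that a given word is ordinary.

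Superpolynomial lists are known to occur in small characteristic \cite{AGG26,Zhu26}. Our last theorem shows that there even the threshold for exponential lists moves.

\begin{thm}\label{thm:small}
For every prime $p$ and every $R\in(0,1)$ there is $\kappa>0$ with the following property. Let $q$ be a sufficiently large power of $p$, $D=\fq$, $k=\lfloor Rq\rfloor$ and $\ell=\lceil(1+\kappa)\ell^*\rceil$. Then some monic $f$ of degree $k+\ell$ has $N(f,k+\ell)\ge e^{\kappa q}$.
\end{thm}

An explicit list bound, valid whenever $p\ge n$, is given in Theorem~\ref{thm:list}. Corollaries~\ref{cor:ord} and~\ref{cor:alg} in Section~4 concern the number of ordinary words and maximum likelihood decoding.

\subsection{Preliminaries}

Interpolation with unknown derivatives, and the use of the Taylor identity \eqref{eq:taylor} for it, are due to \cite{BCPZZ26}. The count of solutions of a differential equation is due to Kopparty \cite{Kop15}. The character expansion of the moments follows \cite{LiWan20,GaoLi22}. The main new step is a count of the interpolation conditions, averaged by a generating function, in which the entropy $H(r/n)$ appears with constant exactly one.

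We use the following notation.
\begin{itemize}
\item $y_+=\max\{y,0\}$, and $P_S=\prod_{a\in S}(x-a)$ for $S\subseteq\fq$.
\item $\Mcal_i$ is the set of monic polynomials of degree $i$ over $\fq$.
\item For a given $\ell$, the class $\langle f\rangle$ of a monic $f$ is $x^{\deg f}f(1/x)$ modulo $x^{\ell+1}$. It records the $\ell$ coefficients after the leading one. The classes form a multiplicative group $\Ecal$ of order $q^\ell$.
\item $W_r(u)=\sum_i\binom irN(u,i)$ counts the pairs $(g,S)$ in which $g$ is a codeword, $S\subseteq D$, $|S|=r$, and $g=u$ on $S$. We put $\Wbar_r=\binom nrq^{k-r}$. By interpolation, $W_r(u)=\Wbar_r$ for $r\le k$. Also $\Wbar_r$ is nonincreasing in $r$, and $\Wbar_r/4\le\Nbar(r)\le\Wbar_r$.
\item The Hasse derivatives $g^{[i]}$ are defined by $g(x+y)=\sum_ig^{[i]}(x)y^i$. Hence
\begin{align}\label{eq:taylor}
g(a)=\sum_{i\ge0}(a-x)^ig^{[i]}(x).
\end{align}
\end{itemize}
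We also need the standard inequalities
\begin{align}\label{eq:ent}
\frac{e^{nH(r/n)}}{n+1}\le\binom nr\le e^{nH(r/n)},\qquad |H(c)-H(c')|\le H(|c-c'|).
\end{align}

Section~2 proves the upper bounds in characteristic $p\ge n$. Section~3 uses them to estimate the moments $W_r$ over prime fields. The three theorems above are proved in Section~4, and Section~5 lists what remains open.

\section{Generating functions and upper bounds for the distance distribution}

Let $s,K\ge1$ and $w\ge0$ be integers. For a vector $\m=(m_0,\ldots,m_s)$ of nonnegative integers, write $|\m|=\sum_im_i$, $\|\m\|=\sum_iim_i$ and $Y^\m=\prod_iY_i^{m_i}$. Define
\[
\Bcal_w=\{\m:|\m|\le K,\ \|\m\|\le w\},\qquad
\Pcal_w=\bigoplus_{\m\in\Bcal_w}\fq[x]\,Y^\m.
\]
For $F\in\fq[x,Y_0,\ldots,Y_s]$ and $g\in\fq[x]$, let $F[g]=F(x,g,g^{[1]},\ldots,g^{[s]})$.

\begin{lemma}\label{lem:local}
Let $a,v\in\fq$, and let $\mu,b_0$ be integers. There is a system of at most
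\begin{align}\label{eq:local}
\sum_{\m\in\Bcal_w}\Bigl((\|\m\|-b_0)_++(\mu+b_0-\|\m\|-|\m|)_+\Bigr)
\end{align}
homogeneous $\fq$-linear equations on $\Pcal_w$ with the following property. If $F$ is a solution and $g(a)=v$, then $F[g]$ vanishes to order at least $\mu$ at $a$.
\end{lemma}

\pf Put $t=x-a$ and work in $\fq[t,t^{-1}][Y_0,\ldots,Y_s]$. Define
\[
Z_0=Y_0-v,\qquad Z_i=(-t)^iY_i\quad(i\ge1),\qquad T_i=Z_0+\cdots+Z_i.
\]
Let $V$ be the $\fq$-span of the $Z^\m$ with $\m\in\Bcal_w$. The set $\Bcal_w$ is closed under moving one unit from $m_i$ to $m_{i'}$ with $i'<i$. The change of variables from $Z$ to $T$ is triangular and invertible. Hence the $T^\m$ with $\m\in\Bcal_w$ are also a basis of $V$.

Since $\Bcal_w$ is closed under decreasing $m_0$, the space $\Pcal_w$ has the $\fq$-basis
\[
t^{-b}Z^\m,\qquad\m\in\Bcal_w,\quad b\in{\mathbb Z},\quad b\le\|\m\|.
\]
Thus every $F\in\Pcal_w$ is uniquely a finite sum $\sum_bt^{-b}F_b$, where $F_b\in V$ involves only those $Z^\m$ with $\|\m\|\ge b$. We impose two kinds of equations.
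\begin{itemize}
\item[(i)] The coefficient of $Z^\m$ in $F_b$ is zero whenever $b_0<b\le\|\m\|$.
\item[(ii)] The coefficient of $T^\m$ in $F_b$ is zero whenever $\|\m\|+|\m|-\mu<b\le b_0$.
\end{itemize}
Their number is \eqref{eq:local}. By (i), $F_b=0$ for all $b>b_0$. By (ii), $F$ is then a linear combination of terms $t^{-b}T^\m$ with $\|\m\|+|\m|-b\ge\mu$. If $g(a)=v$, then \eqref{eq:taylor} shows that $t^{i+1}$ divides $T_i[g]$. So $T^\m[g]$ is divisible by $t^{\|\m\|+|\m|}$, and every term of $F[g]$ has order at least $\mu$. \done

We do not estimate \eqref{eq:local} for any particular $w$. We sum over all $w$ instead.

\begin{prop}\label{prop:ode}
Let $1\le k<r<n$, and put
\begin{align}\label{eq:s}
j=r-k,\qquad h=\frac{nH(r/n)}{j},\qquad s=\left\lceil\frac{7n}{j}\,e^h\right\rceil,\qquad K=\lceil s(h+1)\rceil.
\end{align}
Then $K\le s\ln s$. For every word $u$ there is a nonzero $F\in\fq[x,Y_0,\ldots,Y_s]$, of total degree at most $K$ in the $Y_i$ and with $\deg_xF+Kk<ns\ln(sn)$, such that $F[g]=0$ for every codeword $g$ that agrees with $u$ at $r$ or more points.
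\end{prop}

\pf We have $s\ge7$ and $h\le\ln(s/7)$, which gives $K\le s\ln s$. Set
\[
\alpha=\left\lceil s\ln\frac n{n-r}\right\rceil,\quad
\beta=\left\lceil s\ln\frac nr\right\rceil,\quad
\mu=K+\alpha-\beta,\quad\Delta=\mu r-Kk,
\]
and $z=e^{-1/s}$. Then $z^\alpha+z^\beta\le1$ and $\mu\le s\ln(sn)$.

We look for $F\in\Pcal_w$ with $\deg_xF<\Delta$. At each $a\in D$ we impose the equations of Lemma~\ref{lem:local} with $v=u(a)$ and $b_0=w-\alpha$. Define
\begin{align*}
\phi(y,y')&=\Delta-n(\alpha-y)_+-n(y+y'-\beta)_+,\\
\Sigma_w&=\sum_{\m\in\Bcal_w}\phi(w-\|\m\|,\,K-|\m|).
\end{align*}
Suppose that $\Sigma_w>0$ for some $w$. Then $\Delta>0$ and $\mu>0$, and the number $\Delta|\Bcal_w|$ of unknowns exceeds the number of equations by at least $\Sigma_w$. So there is a nonzero solution $F$. For a codeword $g$, the polynomial $F[g]$ has degree less than $\Delta+Kk=\mu r$. If $g$ agrees with $u$ at $r$ points, then $F[g]$ vanishes to order at least $\mu$ at each of them, and hence $F[g]=0$. It remains to find such a $w$.

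Let $G_i=\sum_{|\m|=i}z^{\|\m\|}$. Interchanging two absolutely convergent sums gives
\begin{align}\label{eq:gf}
\sum_{w\ge0}\Sigma_wz^w=\sum_{i=0}^KG_i\sum_{y\ge0}z^y\phi(y,K-i).
\end{align}
The right side is a positive multiple of $\Ex\,\phi(X,X')$, where $X$ and $X'$ are independent, $\prob(X=y)=(1-z)z^y$ for $y\ge0$, and $\prob(X'=K-i)$ is proportional to $G_i$ for $0\le i\le K$.

We first bound $\Ex X'$. The generating function of the $G_i$ is $\sum_iG_iy^i=\prod_{b=0}^s(1-yz^b)^{-1}$, so $G_i$ is the Gaussian binomial coefficient $\prod_{b=1}^i\frac{1-z^{s+b}}{1-z^b}$. For $1\le i\le K$ it follows that
\[
\frac{G_i}{G_{i-1}}=1+\frac{1-z^s}{z^{-i}-1}\ge1+\frac1\rho,
\qquad\text{where }\rho=\frac{e^{K/s}-1}{1-e^{-1}}.
\]
Hence $\prob(X'=y+1)\le\frac\rho{1+\rho}\prob(X'=y)$ for all $y\ge0$. Multiplying by $y+1$ and summing gives $\Ex X'\le\frac\rho{1+\rho}(\Ex X'+1)$, that is, $\Ex X'\le\rho$.

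For an integer $b\ge0$ we have $\Ex(X-b)_+=z^b\,\Ex X$. Since $(\alpha-X)_+=\alpha-X+(X-\alpha)_+$ and $(X+X'-\beta)_+\le(X-\beta)_++X'$, we obtain
\[
\Ex(\alpha-X)_++\Ex(X+X'-\beta)_+\le\alpha+(z^\alpha+z^\beta-1)\Ex X+\rho\le\alpha+\rho.
\]
Therefore
\begin{align*}
\Ex\,\phi(X,X')&\ge Kj-(n-r)\alpha-r\beta-n\rho\\
&\ge Kj-snH(r/n)-n(1+\rho)\\
&\ge sj-2ne^{K/s}.
\end{align*}
Finally $K/s\le h+8/7$, so $2ne^{K/s}\le2e^{8/7}ne^h<7ne^h\le sj$. Thus \eqref{eq:gf} is positive, and $\Sigma_w>0$ for some $w$. \done

The characteristic enters only through the next lemma. It is a version of \cite[Theorem~4.3]{Kop15}, and we give the argument.

\begin{lemma}\label{lem:roots}
Let $F\in\fq[x,Y_0,\ldots,Y_s]$ be nonzero, of total degree at most $K$ in the $Y_i$. Suppose that $k\le p$, $K<p$ and $\deg_xF+Kk<q^3$. Then $F[g]=0$ has at most $q^{3s+7}$ solutions $g\in\fq[x]$ of degree less than $k$.
\end{lemma}

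\pf Put $F_0=F$. As long as $F_i$ involves some $Y_b$, take the largest such $b$ and let $F_{i+1}=\partial F_i/\partial Y_b$. This is nonzero because $K<p$. After at most $K$ steps we reach a nonzero polynomial in $x$ alone. So for each solution $g$ there is $i<K$ with $F_i[g]=0$ and $F_{i+1}[g]\ne0$. As $\deg F_{i+1}[g]<q^3$, there is $\xi\in{\mathbb F}_{q^3}$ with $F_{i+1}[g](\xi)\ne0$.

Let $Y_b$ be the last variable in $F_i$, and write $g=\sum_\nu c_\nu(x-\xi)^\nu$. For $\nu\ge1$, the coefficient of $(x-\xi)^\nu$ in $F_i[g]$ is
\[
\binom{b+\nu}{b}F_{i+1}(\xi,c_0,\ldots,c_b)\,c_{b+\nu}+(\text{a polynomial in }\xi,c_0,\ldots,c_{b+\nu-1}).
\]
The multiplier of $c_{b+\nu}$ is nonzero when $b+\nu<k$, since $k\le p$. Hence $g$ is determined by $i,\xi,c_0,\ldots,c_b$. There are at most $q\cdot q^3\cdot q^{3(s+1)}$ choices for these data. \done

\begin{thm}\label{thm:list}
Suppose that $p\ge n$ and $1\le k<r<n$. For every $D\subseteq\fq$ of size $n$ and every word $u$,
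\[
L(u,r)\le q^{4s},\qquad\text{where}\quad s=\left\lceil\frac{7n}{r-k}\exp\left(\frac{nH(r/n)}{r-k}\right)\right\rceil.
\]
\end{thm}

\pf A codeword in the list is determined by its set of agreements, so $L(u,r)\le2^n$. If $s\ln s\ge n$, then $q^s\ge2^n$, because either $s\ge n$ or $q^s\ge s^s$. Otherwise $s<n$, $K\le s\ln s<p$ and $ns\ln(sn)\le n^3\le q^3$. Now apply Proposition~\ref{prop:ode} and Lemma~\ref{lem:roots}, and note that $3s+7\le4s$. \done

Theorem~\ref{thm:list} is useful when $\binom nr$ is somewhat smaller than $n^{r-k}$. The general case reduces to this one by revealing part of the set of agreements.

\begin{thm}\label{thm:upper}
Suppose that $p\ge n\ge3$ and $1\le k\le r\le n$. For every $D\subseteq\fq$ of size $n$ and every word $u$,
\[
N(u,r)\le\max\left\{1,\binom nrn^{k-r}\right\}e^{O(\Lambda)}.
\]
\end{thm}

\pf Put $j=r-k$. We always have $N(u,r)\le\binom nr\le2^n$. This suffices unless $n$ is large, $\ln q\le n^{1/10}$ and $j\ge n/\ln^2n$, so we assume these three conditions. Let $B=n/\ln^4q$, and note that $B\ge\sqrt n$.

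Write $D^{(i)}=\{x_1,\ldots,x_i\}$. For an $r$-subset $S$ of $D$, let $r_i=|S\cap D^{(i)}|$. Take the largest $i\in\{0,\ldots,n\}$ with $\binom i{r_i}\le B^j$, and call $(i,S\setminus D^{(i)})$ the {\em tail} of $S$. The numbers $r_i,\ldots,r_n$ are determined by the tail. Hence exactly $\binom i{r_i}$ of the $r$-subsets have this tail.

If $\binom nr\le B^j$, there is only one tail. Otherwise $j\le2n/\ln n$, and every tail has $i<n$ and
\[
\binom i{r_i}\ge\frac1n\binom{i+1}{r_{i+1}}>\frac{B^j}n.
\]
In this case the number of tails is at most
\[
n\binom nrB^{-j}=n\binom nrn^{-j}(\ln q)^{4j}\le\binom nrn^{-j}e^{O(\Lambda)}.
\]

It remains to bound the number of codewords $g$ whose set of agreements has size $r$ and a given tail $(i,U)$. Put $k'=k-|U|$ and $r'=r-|U|$. If $k'\le0$ or $r'=i$, there is at most one. Otherwise let $g_0$ be the polynomial of degree less than $|U|$ that equals $u$ on $U$. Then $g=g_0+P_Ug_1$ with $\deg g_1<k'$, and $g_1$ agrees with $(u-g_0)/P_U$ at $r'$ points of $D^{(i)}$. We have $r'-k'=j$ and, by \eqref{eq:ent},
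\[
e^{iH(r'/i)}\le(n+1)B^j\le(2B)^j.
\]
So Theorem~\ref{thm:list} applies on $D^{(i)}$ with $s\le\lceil14B\ln^2n\rceil\le15n/\ln^2q$. It leaves at most $e^{60n/\ln q}=e^{O(\Lambda)}$ choices for $g_1$. \done

\section{Reed-Solomon codes over prime fields}

In this section $q$ is a large prime and $q/\ln q\le n\le q$. Let $D'\subseteq D$ have size $n'\ge n/3$. If $\binom{n'}r(n')^{k-r}\ge1$, then $r-k\le n'/\ln n'$, and so $(q/n')^{r-k}\le e^{O(\Lambda)}$. For the code on $D'$, Theorem~\ref{thm:upper} therefore gives
\begin{align}\label{eq:upper}
N(u,r)\le\max\left\{1,\binom{n'}rq^{k-r}\right\}e^{O(\Lambda)}\qquad(1\le k\le r\le n').
\end{align}

For a character $\chi$ of $\Ecal$, write $\chi(f)$ for $\chi(\langle f\rangle)$. Let $A_{D',r}(\chi)$ be the average of $\chi(P_S)$ over the $r$-subsets $S$ of $D'$.

\begin{lemma}\label{lem:split}
Let $\ell\ge1$ and $0\le r\le n'$. Each class in $\Ecal$ contains $P_S$ for at most $\max\{1,\binom{n'}rq^{-\ell}\}e^{O(\Lambda)}$ of the $r$-subsets $S$ of $D'$. Moreover
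\begin{align}\label{eq:l2}
\sum_\chi|A_{D',r}(\chi)|^2\le\max\left\{1,q^\ell\binom{n'}r^{-1}\right\}e^{O(\Lambda)},
\end{align}
and for $0\le r\le n$,
\begin{align}\label{eq:l1}
\sum_\chi|A_{D,r}(\chi)|\le\max\left\{1,q^\ell\binom nr^{-1/2}\right\}e^{O(\Lambda)}.
\end{align}
\end{lemma}

\pf Let $\sigma(\eps)$ be the number of $r$-subsets $S\subseteq D'$ with $\langle P_S\rangle=\eps$. If $r\le\ell$, then $\sigma(\eps)\le1$. Otherwise fix $f\in\Mcal_r$ in the class $\eps$. For each such $S$, the polynomial $f-P_S$ has degree less than $r-\ell$ and agrees with $f$ exactly on $S$. The first claim follows from \eqref{eq:upper} with dimension $r-\ell$.

By Parseval's identity, the left side of \eqref{eq:l2} equals
\[
q^\ell\binom{n'}r^{-2}\sum_\eps\sigma(\eps)^2\le q^\ell\binom{n'}r^{-1}\max_\eps\sigma(\eps),
\]
and \eqref{eq:l2} follows.

Now split $D$ uniformly at random into sets $D_1,D_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Put $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$. The union of a random $r_1$-subset of $D_1$ and an independent random $r_2$-subset of $D_2$ is a uniformly random $r$-subset of $D$. Hence
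\[
A_{D,r}(\chi)=\Ex\bigl(A_{D_1,r_1}(\chi)A_{D_2,r_2}(\chi)\bigr).
\]
By \eqref{eq:ent}, $\ln\binom{n_i}{r_i}=\frac12\ln\binom nr+O(\ln n)$. The Cauchy-Schwarz inequality and \eqref{eq:l2} give \eqref{eq:l1}. \done

Inequalities \eqref{eq:ent} also give, for $0\le j\le\min\{n-k,2n/\ln n\}$,
\begin{align}\label{eq:near}
\ln\binom nj=O(\Lambda),\qquad\ln\binom n{k+j}=\ell^*\ln q+O(\Lambda).
\end{align}
We use the Weil bound in the following form (see \cite[Lemma~4.1]{LiWan20} and \cite[Section~3]{GaoLi22}). For every nontrivial character $\chi$ of $\Ecal$,
\begin{align}\label{eq:weil}
\left|\sum_{Q\in\Mcal_i}\chi(Q)\right|\le\binom{\ell-1}iq^{i/2}.
\end{align}
It will be applied to the cofactor of the linear factors. There $i$ is large, and the bound remains strong.

\begin{prop}\label{prop:W}
Let $k+\ell<n$, $1\le j\le\min\{\ell,2n/\ln n\}$ and $r=k+j$. For $f$ uniformly distributed in $\Mcal_{k+\ell}$ we have $\Ex\,W_r(f)=\Wbar_r$ and
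\begin{align}
\Ex\left|\frac{W_r(f)}{\Wbar_r}-1\right|^2&\le q^{\,j-\min\{\ell,\ell^*\}}e^{O(\Lambda)}.\label{eq:Wmean}
\end{align}
For every $f\in\Mcal_{k+\ell}$ we have
\begin{align}
\left|\frac{W_r(f)}{\Wbar_r}-1\right|^2&\le q^{\,j-\min\{\ell,\ell^*-\ell\}}e^{O(\Lambda)}.\label{eq:Wall}
\end{align}
\end{prop}

\pf As $g$ runs over the code, $f-g$ runs over the members of $\Mcal_{k+\ell}$ in the class of $f$. So $W_r(f)$ counts the pairs $(S,Q)$ with $S\subseteq D$, $|S|=r$, $Q\in\Mcal_{\ell-j}$ and $\langle P_SQ\rangle=\langle f\rangle$. Let $M(\chi)$ be the average of $\chi$ over $\Mcal_{\ell-j}$. Orthogonality of characters gives
\begin{align}\label{eq:expand}
\frac{W_r(f)}{\Wbar_r}-1=\sum_{\chi\ne1}\overline{\chi(f)}\,A_{D,r}(\chi)M(\chi).
\end{align}
The class of a random $f$ is uniform in $\Ecal$, so the right side has mean zero. Since $\binom{\ell-1}{\ell-j}\le\binom nj$, estimates \eqref{eq:near} and \eqref{eq:weil} show that $|M(\chi)|^2\le q^{j-\ell}e^{O(\Lambda)}$ for $\chi\ne1$.

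By Parseval's identity, \eqref{eq:l2} and \eqref{eq:near}, the mean square of \eqref{eq:expand} is at most $q^{j-\ell}\max\{1,q^{\ell-\ell^*}\}e^{O(\Lambda)}$. This is \eqref{eq:Wmean}. By the triangle inequality, \eqref{eq:l1} and \eqref{eq:near}, the square of \eqref{eq:expand} is always at most $q^{j-\ell}\max\{1,q^{2\ell-\ell^*}\}e^{O(\Lambda)}$. This is \eqref{eq:Wall}. \done

\section{Proof of the main results}

\noindent{\em Proof of Theorem~\ref{thm:main}.} The maximum of $N(u,r)$ is at least its average. It is also at least $1$, as a word with exactly $r$ zero entries shows. For $r\le k$ the upper bound in (a) holds because $N(u,r)\le W_r(u)=\Wbar_r\le4\Nbar(r)$. For $r>k$ it follows from \eqref{eq:upper} with $D'=D$.

Since $\Wbar_r$ is nonincreasing, summing (a) gives
\[
\ln\max_uL(u,r)=(\ln\Wbar_r)_++O(\Lambda).
\]
In (b) we have $\ln\Wbar_r=(1-\theta+o(1))H(R)n$, which settles the case $\theta\le1$. For $\theta>1$, note that $nH(r/n)/(r-k)=(1/\theta+o(1))\ln n$ and $n/(r-k)=n^{o(1)}$. So Theorem~\ref{thm:list} applies with $s=n^{1/\theta+o(1)}$. \done

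\noindent{\bf Remark} The constant in Theorem~\ref{thm:list} is best possible. If the theorem held with $(1-\delta)H(r/n)$ in place of $H(r/n)$, all lists would be subexponential for $1-\delta<\theta<1$. This contradicts the volume bound.

\medskip

\noindent{\em Proof of Theorem~\ref{thm:asym}.} Put $J=\min\{\ell,\ell^*-\ell\}$ in case (a) and $J=\min\{\ell,\ell^*\}$ in case (b). In both cases $J\le\ell$ and $J\le\ell^*\le n/\ln n$. Recall that $q^\omega=e^{C\Lambda}$. If $C$ is large enough, the right side of \eqref{eq:Wall}, respectively \eqref{eq:Wmean}, is at most $e^{-4\Lambda}$ for $1\le j\le J-\omega/2$. The moments of order at most $k$ are exact. Hence
\begin{align}\label{eq:good}
|W_i(f)-\Wbar_i|\le e^{-\Lambda}\,\Wbar_i\qquad(0\le i\le k+J-\omega/2)
\end{align}
for every $f$ in case (a). In case (b), Chebyshev's inequality shows that \eqref{eq:good} holds for all but a fraction $ne^{-2\Lambda}$ of the polynomials $f$.

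Suppose that \eqref{eq:good} holds and $0\le r\le k+J-\omega$. Let $I=\lfloor\omega/2\rfloor$. We have $\ln I!\sim C\Lambda/2$, so we may assume $I!\ge e^\Lambda$. The Bonferroni inequalities give
\[
\left|N(f,r)-\sum_{i=0}^{I-1}(-1)^i\binom{r+i}rW_{r+i}(f)\right|\le\binom{r+I}rW_{r+I}(f).
\]
All the moments here are covered by \eqref{eq:good}. Also
\[
\binom{r+i}r\Wbar_{r+i}=\Wbar_r\binom{n-r}iq^{-i}\le\frac{\Wbar_r}{i!}.
\]
It follows that $N(f,r)=\Wbar_r\bigl((1-1/q)^{n-r}+O(e^{-\Lambda})\bigr)$, which is \eqref{eq:asym}.

In particular $N(f,r)>0$ for these $r$. So the largest agreement of $f$ with a codeword is at least $k+J-\omega-1$. It is at most $k+\ell$. This completes (a), and also (b) when $\ell\le\ell^*+\omega+1$. In the remaining case take $j=\lceil\ell^*+\omega\rceil$. By Proposition~\ref{prop:W} and \eqref{eq:near},
\[
\Ex\,W_{k+j}(f)\le q^{\ell^*-j}e^{O(\Lambda)}\le e^{-2\Lambda}.
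\]
Thus the largest agreement is less than $k+j$, except for a further fraction $e^{-2\Lambda}$ of the polynomials. The total exceptional fraction is at most $(n+1)e^{-2\Lambda}\le e^{-\Lambda}$. \done

The next proof uses the coincidences between cyclotomic cosets that govern the dimension of long BCH codes \cite{Mann62}.

\medskip

\noindent{\em Proof of Theorem~\ref{thm:small}.} In this proof constants may depend on $p$ and $R$. Write $q=p^m$ and let $\ell^*\le\ell\le2\ell^*$, so that $\ell$ has order $q/m$. Call an index $j\le\ell$ {\em forced} if $p\nmid j$ and $p^bj\equiv j'\pmod{q-1}$ for some $b\ge0$ and some $1\le j'<j$.

Let $S\subseteq\fq$ have size $k+\ell$, elementary symmetric functions $e_i$, and power sums $\pi_i$. By Newton's identities
\[
je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}\pi_i,
\]
the values $e_1,\ldots,e_{j-1}$ determine $\pi_1,\ldots,\pi_{j-1}$. If $j$ is forced, they also determine $\pi_j$, since $\pi_j^{p^b}=\pi_{j'}$. They then determine $e_j$, since $p\nmid j$. So if there are $\tau$ forced indices, the polynomials $P_S$ lie in at most $q^{\ell-\tau}$ classes.

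We claim that $\tau\ge c\ell$ for a constant $c\in(0,1)$. Choose $h$ with $p^h\le\ell<p^{h+1}$, and put $v=m-h$. Then $p^v=O(m)$. Choose $j$ uniformly among the integers in $[p^{h-1},p^h)$ that are not divisible by $p$. There are $(p-1)^2p^{h-2}\ge\ell/p^3$ of them. The $h-2$ middle digits of $j$ in base $p$ are independent and uniform.

Let $X$ count the occurrences, among these digits, of a nonzero digit followed by $v+1$ zeros. Then $\Ex X=(h-v-3)(p-1)p^{-v-2}$, which is bounded below by a positive constant. Distinct occurrences cannot overlap, and occurrences in disjoint positions are independent. Hence $\Ex X^2\le\Ex X+(\Ex X)^2$, and $\prob(X>0)\ge\Ex X/(1+\Ex X)$. Multiplication by $p$ modulo $q-1$ rotates the $m$ digits of $j$. If $X>0$, some rotation $j'$ starts with $v+1$ zeros. Then $1\le j'<p^{h-1}\le j$, so $j$ is forced. This proves the claim.

Take $\kappa=cH(R)/4$ and $\ell=\lceil(1+\kappa)\ell^*\rceil$. By the pigeonhole principle, some $f\in\Mcal_{k+\ell}$ satisfies
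\[
\ln N(f,k+\ell)\ge\ln\binom q{k+\ell}-(1-c)\ell\ln q\ge(c-\kappa-o(1))H(R)q.
\]
This exceeds $\kappa q$ for large $q$. \done

We finish with two further consequences for prime fields.

\begin{cor}\label{cor:ord}
Let $q$ and $D$ be as in Theorem~\ref{thm:main}, and let $k,\ell\ge1$ with $k+\ell<n$. The proportion of ordinary words in $\Mcal_{k+\ell}$ is
\[
\min\left\{1,\binom n{k+\ell}q^{-\ell}\right\}e^{-O(\Lambda)}.
\]
\end{cor}

\pf A word $f\in\Mcal_{k+\ell}$ is ordinary exactly when $\langle f\rangle=\langle P_S\rangle$ for some $(k+\ell)$-subset $S$ of $D$. There are at most $\min\{q^\ell,\binom n{k+\ell}\}$ such classes. The first claim of Lemma~\ref{lem:split} gives the matching lower bound. \done

\begin{cor}\label{cor:alg}
Let $q$ and $D$ be as in Theorem~\ref{thm:main}. A deterministic algorithm finds all codewords nearest to a given word $u$ in time $\max\{1,\Nbar(r)\}e^{O(\Lambda)}$, where $r=n-d(u,\RS_{n,k})$. If $\ell^*\le\ell<n-k$, the time is $e^{O(\Lambda)}$ for all but a fraction $e^{-\Lambda}$ of the words in $\Mcal_{k+\ell}$.
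\end{cor}

\pf The list in Theorem~\ref{thm:list} can be computed in time $q^{O(s)}$. If $s\ln s\ge n$, try all sets of agreements. Otherwise note that $\Sigma_w<0$ for $w>sK+\beta+\Delta$, so a suitable $w$ is found by search. The linear system for $F$ has $q^{O(s)}$ unknowns, and the proof of Lemma~\ref{lem:roots} lists the candidates, which are then checked against $u$.

The tails in the proof of Theorem~\ref{thm:upper} are generated by deciding in turn whether $x_n,x_{n-1},\ldots$ belong to $S$. In the cases set aside at the start of that proof, try all $r$-subsets. So for any $r\ge k$, the codewords with exactly $r$ agreements can be listed in time $\max\{1,\Wbar_r\}e^{O(\Lambda)}$. Do this for $r=n,n-1,\ldots$ until a codeword appears. The first claim follows because $\Wbar_r$ is nonincreasing. The second follows from Theorem~\ref{thm:asym}(b) and \eqref{eq:near}. \done

\section{Conclusion}

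For Reed-Solomon codes of length $n\ge q/\ln q$ over a prime field, we found the largest possible value of each term of the distance distribution up to a factor $e^{o(n)}$. At constant rate this places the threshold for subexponential lists at the volume bound, a statement that fails in fixed characteristic. It also gives the error distance, up to $O(n\ln\ln n/\ln^2n)$, of almost all words of each degree, and of all words of degree $k+\ell$ with $1\le\ell\le\ell^*/2$.

Two questions are not settled here. The first is whether, for standard codes of constant rate over prime fields, every word of degree $k+\ell$ with $1\le\ell\le(1-\delta)\ell^*$ is ordinary. This would require removing both the term $O(\omega)$ and the factor $1/2$ from Theorem~\ref{thm:asym}(a). The second is whether Theorem~\ref{thm:main}(a) holds, with a factor $e^{o(n)}$, for standard codes over extension fields whose characteristic tends to infinity.

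\begin{thebibliography}{99}

\bibitem{AGG26} O. Alrabiah, R. Goyal and V. Guruswami, Combinatorial limitations of list-decoding Reed-Solomon codes, arXiv:2611.07607.

\bibitem{BCPZZ26} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, Algorithmic list decoding of Reed-Solomon codes up to capacity, arXiv:2609.08005.

\bibitem{ChenHuang26} B. Chen and J. Huang, Deep holes of full-length Reed-Solomon codes, arXiv:2610.29429.

\bibitem{CW07} Q. Cheng and D. Wan, On the list and bounded distance decodability of Reed-Solomon codes, {\em SIAM J. Comput.} {\bf 37} (2007), 195--209.

\bibitem{Elias57} P. Elias, List decoding for noisy channels, Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

\bibitem{Fan26} X. Fan, Deep holes of Reed-Solomon and projective Reed-Solomon codes, arXiv:2610.31460.

\bibitem{Fang26} W. Fang, The Cheng-Murray conjecture on deep holes of full-length Reed-Solomon codes, arXiv:2610.31531.

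\bibitem{Gao22} Z. Gao, Asymptotic distributions of the number of zeros of random polynomials in Hayes equivalence class over a finite field, arXiv:2203.06729.

\bibitem{GaoLi22} Z. Gao and J. Li, Improved error bounds for the distance distribution of Reed-Solomon codes, arXiv:2205.02277.

\bibitem{GS99} V. Guruswami and M. Sudan, Improved decoding of Reed-Solomon and algebraic-geometry codes, {\em IEEE Trans. Inform. Theory} {\bf 45} (1999), 1757--1767.

\bibitem{HKS26} P. Harsha, M. Kumar and R. Saptharishi, Reed-Solomon codes at capacity: algorithmic list-decoding and proximity gaps, arXiv:2610.08610.

\bibitem{Jer26} F. G. Jeronimo, Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes, arXiv:2609.05870.

\bibitem{JH01} J. Justesen and T. H{\o}holdt, Bounds on list decoding of MDS codes, {\em IEEE Trans. Inform. Theory} {\bf 47} (2001), 1604--1609.

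\bibitem{Kop15} S. Kopparty, List-decoding multiplicity codes, {\em Theory of Computing} {\bf 11} (2015), 149--182.

\bibitem{LiWan20} J. Li and D. Wan, Distance distribution in Reed-Solomon codes, {\em IEEE Trans. Inform. Theory} {\bf 66} (2020), 2743--2750; arXiv:1806.00152.

\bibitem{Hyper26} List decoding of hyperderivative Reed-Solomon codes up to the Singleton bound, preprint, arXiv:2612.44683.

\bibitem{Mann62} H. B. Mann, On the number of information symbols in Bose-Chaudhuri codes, {\em Information and Control} {\bf 5} (1962), 153--162.

\bibitem{YuanZhu26} C. Yuan and R. Zhu, Explicit Reed-Solomon codes over prime fields of linear size for list decoding up to capacity, arXiv:2612.20746.

\bibitem{ZhuWan12} G. Zhu and D. Wan, Computing error distance of Reed-Solomon codes, {\em TAMC 2012, LNCS} {\bf 7287} (2012), 214--224.

\bibitem{Zhu26} M. Zhu, Superpolynomial lists for Reed-Solomon codes over binary extension fields, arXiv:2610.15815.

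\end{thebibliography}
\end{document}
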